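# The locality gap of Swap Local Search for the Maximum Coverage Problem on networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** On general instances of the Maximum Weighted Coverage problem, $\rho$-Swap Local Search can lose half of the optimum for every fixed $\rho$. We determine how far this improves when bases cover the demand within a common distance in a network, with demand at vertices or along edges. For every class of connected graphs of unbounded size, the worst relative optimality gap of a local maximum is $1/2$, $\Theta(1/\sqrt\rho)$, $\Theta((\log\rho)/\rho)$ or $\Theta(1/\rho)$. The minors of the class decide which case occurs. Planar networks fall in the second case, and trees in the third. For each fixed $\rho$, the gap is $1/2$ if and only if the class has $K_{\rho,n}$ as a minor for every $n$.

*Keywords:* Maximum Weighted Coverage problem; Swap Local Search; Locality gap; Graph minors; Pathwidth

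## 1. Introduction

An instance of the Maximum Weighted Coverage problem (MCP) has a set $\mathcal I$ of bases, a finite set $\mathcal J$ of demand points with non-negative weights, and an integer $p\le|\mathcal I|$. Each base covers some of the demand points. Writing $\theta(S)$ for the total weight covered by a set $S$ of bases, the problem is

$$\text{maximise }\ \theta(S)\quad\text{subject to }\ S\subseteq\mathcal I,\ |S|=p.$$

In ambulance location, where the model goes back to Church and ReVelle [4], coverage is determined by travel times on roads. We therefore consider *network instances*. Such an instance has a connected graph $G$ with positive edge lengths, and a radius $R$. The bases are vertices of $G$, and the demand points lie at vertices or along edges. A base covers the points within distance $R$.

For the general MCP, Greedy Search guarantees a fraction $1-e^{-1}$ of the optimum [15], and no polynomial algorithm guarantees a larger constant unless P = NP [6]. Swap Local Search has a weaker guarantee, although Kerkkamp and Aardal [9] report that it does better than Greedy Search in experiments. Their worst-case instances are built on a complete bipartite graph. We ask which networks allow such instances, and how large the gap is on all other networks.

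### 1.1. Known guarantees for Swap Local Search

A feasible solution is a *$\rho$-Swap local maximum* if it cannot be improved by closing at most $\rho$ bases and opening equally many others. We write $\theta^L$ for its value and $\theta^*>0$ for the optimum.

**Theorem 1** (Kerkkamp, Aardal [9]). *If a $\rho$-Swap local maximum has $k>\rho$ bases outside some optimal solution, then*
$$\frac{\theta^*-\theta^L}{\theta^*}\le\frac{k-\rho}{2k-\rho}.$$
*Equality is possible for all $k>\rho\ge1$.*

For a class $\mathcal G$ of connected graphs, let $\varepsilon_\rho(\mathcal G)$ be the supremum of $(\theta^*-\theta^L)/\theta^*$ over all network instances on graphs in $\mathcal G$, all $p$, and all $\rho$-Swap local maxima. The locality gap in the sense of [9] is $1-\varepsilon_\rho(\mathcal G)$. Theorem 1 gives $\varepsilon_\rho(\mathcal G)\le1/2$.

Better bounds come from separators. Mustafa and Ray [14] analyse local search for geometric hitting set by cutting a planar 'exchange graph' into small pieces, each of which suggests a move. For the MCP, a piece may suggest opening more bases than it closes. Chaplick, De, Ravsky and Spoerhase [3] overcome this by merging about $b$ pieces of size $b$, and obtain an approximation scheme. For planar exchange graphs their analysis has error $O(b^{-1/2})$ with swaps of size of order $b^2$, that is, a gap of $O(\rho^{-1/4})$.

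Jartoux and Mustafa [8] prove lower bounds of order $\rho^{-1/2}$ for local search on planar covering and packing problems. For coverage by half-planes, Badanidiyuru, Kleinberg and Lee [2] obtain a gap of $O(1/\rho)$ with a variant of Swap Local Search.

### 1.2. Contribution

We determine the order of $\varepsilon_\rho(\mathcal G)$. A *minor of $\mathcal G$* is a minor of some member of $\mathcal G$. Logarithms are to base 2.

**Theorem 2.** *Let $\mathcal G$ be a class of connected graphs of unbounded size. The following hold for $\rho\ge2$, with constants depending only on $\mathcal G$.*

(a) *If every graph is a minor of $\mathcal G$, then $\varepsilon_\rho(\mathcal G)=1/2$.*

(b) *If $\mathcal G$ excludes some minor and has unbounded treewidth, then $\varepsilon_\rho(\mathcal G)=\Theta(1/\sqrt\rho)$.*

(c) *If $\mathcal G$ has bounded treewidth and unbounded pathwidth, then $\varepsilon_\rho(\mathcal G)=\Theta((\log\rho)/\rho)$.*

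(d) *If $\mathcal G$ has bounded pathwidth, then $\varepsilon_\rho(\mathcal G)=\Theta(1/\rho)$.*

In all four cases, $\rho\,\varepsilon_\rho(\mathcal G)$ has the order of the largest pathwidth of a minor of $\mathcal G$ on $\rho$ vertices. We also find the dependence on the width.

**Theorem 3.** *Let $\tau,\rho$ be integers with $1\le\tau\le\rho/2$. The class of all connected graphs of pathwidth at most $\tau$ has $\varepsilon_\rho=\Theta(\tau/\rho)$. The class of all connected graphs of treewidth at most $\tau$ has $\varepsilon_\rho=\Theta\big((\tau/\rho)\log(\rho/\tau)\big)$. The constants are absolute.*

Our last theorem gives the exact swap size at which the guarantee first exceeds one half.

**Theorem 4.** *Let $\mathcal G$ be a class of connected graphs and let $\rho\ge1$. Then $\varepsilon_\rho(\mathcal G)=1/2$ if and only if $K_{\rho,n}$ is a minor of $\mathcal G$ for every $n$.*

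This swap size is therefore 2 for trees, 3 for planar graphs, $\tau+1$ for graphs of treewidth at most $\tau$, and $h-1$ for graphs without a $K_h$ minor ($h\ge3$). In particular, planarity does not help the 1-Swap and 2-Swap methods tested in [9] in the worst case.

Two remarks are in order. First, the least expected case is (c). Trees have separators of constant size, which suggests a gap of $O(1/\rho)$. The extra logarithm arises because a swap must open and close equally many bases. In case (b), our contribution is the upper bound, which improves the exponent $1/4$ in the analysis of [3] to the optimal $1/2$. In view of [8], we claim no novelty for the lower bound in (b).

Second, these results concern local maxima and not computational hardness. On trees, for example, the MCP is solvable in polynomial time [13]. Our constructions place demand along edges, but for classes closed under subdivision, such as trees and planar graphs, demand at vertices suffices.

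## 2. The locality gap on networks

The proofs consist of five steps, which are combined in a sixth:

1. replace a network instance by a weighted bipartite minor,
2. bound the gap by cutting this minor into balanced pieces,
3. construct instances from graphs that have no such pieces,
4. find forests of this kind,
5. find a $K_{\rho,n}$ in every instance with gap close to $1/2$.

A *separator* of an $m$-vertex graph is a vertex set whose removal leaves two parts, each with at most $2m/3$ vertices, with no edge between them. We use the following known facts.

- **(G1)** Graphs of treewidth at most $\tau$ have separators of size at most $\tau+1$ [18]. Graphs with $m$ vertices that exclude a fixed minor have separators of size $O(\sqrt m)$ [1].
- **(G2)** Graphs with $m$ vertices that exclude a fixed minor have $O(m)$ edges [12].
- **(G3)** A graph of pathwidth at most $P$ has a vertex order in which every prefix contains at most $P$ vertices with a neighbour outside the prefix [10].
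- **(G4)** A class of unbounded pathwidth has every forest as a minor [17]. A class of unbounded treewidth has every planar grid as a minor [19].

### 2.1. Step 1: pass to a minor

A *graph instance* is a bipartite graph $H$ with sides $L$ and $O$, where $|L|=|O|=k$, and with non-negative weights $w$ on its vertices and edges. We read it as an MCP instance with $p=k$. The vertices are the bases, the vertices and edges are the demand points, and each base covers itself and its incident edges.

Let $w(A)$ be the weight of the vertices in $A$, and $w(A,B)$ the weight of the edges between $A$ and $B$. For $A\subseteq L$, put $d(A)=w(A)+w(A,O)$. Then $\theta(L)=d(L)$ and $\theta(O)-\theta(L)=w(O)-w(L)$. The solution $L$ is a $\rho$-Swap local maximum exactly when

$$w(B)\le w(A)+w(A,O\setminus B)\qquad\text{for all }A\subseteq L,\ B\subseteq O,\ |A|=|B|\le\rho.\tag{1}$$

We call the instance *stable* if (1) holds and $d(L)>0$. Its *gain* is
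$$\gamma=\frac{w(O)-w(L)}{d(L)}.$$
Theorem 1 implies that $\gamma\le\max\{0,1-\rho/k\}$. Let $\gamma_\rho(\mathcal G)\in[0,1]$ be the supremum of 0 and the gains of all stable instances on minors of $\mathcal G$.

**Lemma 5.** *We have $\varepsilon_\rho(\mathcal G)=\gamma_\rho(\mathcal G)/(1+\gamma_\rho(\mathcal G))$.*

**Proof.** Consider a network instance on $G$ with a local maximum $S$ and an optimum $S^*$, where $\theta(S)<\theta(S^*)$. Put $L=S\setminus S^*$ and $O=S^*\setminus S$. As in [9], we disregard the points covered by $S\cap S^*$ and those not covered by $S\cup S^*$.

We contract Voronoi cells, as is done for clustering in [5]. Let the *owner* of a vertex be its nearest base in $L\cup O$, with ties broken by a fixed order. Every base owns itself. If it owns a vertex, then it owns all vertices on a shortest path to that vertex, so its cell is connected. Join $u\in L$ to $v\in O$ if their cells are adjacent in $G$. The resulting graph $H$ is a minor of $G$.

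Suppose that a point $j$ is covered by both $u\in L$ and $v\in O$. The vertices on shortest paths from $u$ to $j$ and from $j$ to $v$ form a walk in $G$. The owner of each of these vertices covers $j$, by the triangle inequality. Somewhere along the walk the owner changes from $L$ to $O$. Hence $H$ has an edge whose two ends both cover $j$, and we assign the weight of $j$ to that edge. If $j$ is covered by only one of $L$ and $O$, we assign its weight to a vertex of $H$ that covers it.

Now $\theta(S)\ge d(L)$ and $\theta(S^*)-\theta(S)=w(O)-w(L)$. Swapping $A$ for $B$ in $S$ gains every point assigned to a vertex of $B$. It can lose only points assigned to vertices of $A$ or to edges between $A$ and $O\setminus B$. Thus (1) holds. Also $d(L)>0$, since otherwise (1) would give $w(O)=0$. The relative gap of $S$ is therefore at most $\gamma/(1+\gamma)$.

Conversely, take a stable instance on a minor $H$ of $G$. Choose disjoint connected branch sets in $G$ for the vertices of $H$, and an edge of $G$ for each edge of $H$. Give length $1/(2|V(G)|)$ to edges inside branch sets, length 2 to the chosen edges, and length 4 to all others. Place each base, with its own demand point, at a vertex of its branch set. Place the demand of each edge of $H$ at the midpoint of its chosen edge.

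With $R=3/2$, a base reaches the midpoints of its own chosen edges, but no vertex outside its branch set. This network instance is the given graph instance, and its relative gap is at least $\gamma/(1+\gamma)$. □

In particular, $\varepsilon_\rho$ and $\gamma_\rho$ differ by a factor of at most 2, and $\varepsilon_\rho=1/2$ exactly when $\gamma_\rho=1$.

### 2.2. Step 2: balance the pieces

A *division* of $H$ is a family of vertex sets, called *pieces*, such that every vertex and every edge lies within some piece. Its *overlap* is the sum of the sizes of the pieces minus $|V(H)|$. The following version of Frederickson's lemma [7] is proved in the Appendix.

**Lemma 6.** *Let $r\ge12s>0$, and let $H$ have $n\ge r$ vertices. Suppose that every subgraph with $m>r$ vertices has a separator of size at most $s\sqrt{m/r}$. Then $H$ has a division into at most $6n/r$ pieces of size at most $r$, with overlap at most $10sn/r$.*

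The *imbalance* of a vertex set $U$ is $\delta(U)=|U\cap O|-|U\cap L|$. We cut pieces so that their imbalances cancel exactly in pairs. The cost of such a cut is bounded by the pathwidth.

**Lemma 7.** *Let $r=\rho/4$ and $s>0$. Suppose that every subgraph of $H$ with $m>r$ vertices has a separator of size at most $s\sqrt{m/r}$, and that every subgraph with at most $r$ vertices has pathwidth at most $P$, where $P\ge 0$. Then every stable instance on $H$ has*
$$\gamma\le480\,(s+P)/\rho.$$

**Proof.** We may assume that $k>\rho$ and $r\ge12s$, since otherwise the claim follows from $\gamma\le\max\{0,1-\rho/k\}$. Take the division from Lemma 6 with $n=2k$, and call all its pieces *active*.

Repeat the following while there are active pieces $U,W$ with $\delta(U)\delta(W)<0$. Name them so that $|\delta(U)|\ge|\delta(W)|$, and order $U$ as in (G3). The imbalances of successive prefixes differ by 1, so some prefix $U'$ has $\delta(U')=-\delta(W)$. Let $U''$ consist of $U\setminus U'$ and the at most $P$ vertices of $U'$ that have a neighbour in $U\setminus U'$. Replace $U$ by $U'$ and $U''$. The pieces $U'$ and $W$ become inactive and form a *group*, while $U''\subseteq U$ is active.

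Each round preserves the division, adds at most $P$ to the overlap, and reduces the number of active pieces. The final overlap $\Lambda$ therefore satisfies
$$\Lambda\le(10s+6P)\,2k/r.$$

Let each remaining active piece form a group by itself. The imbalance of a group is the sum of the imbalances of its pieces. Groups of two pieces have imbalance zero, and no two other groups have opposite signs. The total over all groups differs from $\delta(V(H))=0$ by at most $\Lambda$. Hence the positive imbalances sum to at most $\Lambda$.

Call a vertex *shared* if it lies in more than one piece. Shared vertices have at most $2\Lambda$ occurrences in total. For a group, let $B$ be the set of its vertices in $O$, and $A$ the set of its unshared vertices in $L$. Then $|A|,|B|\le\rho/2$ and $w(A,O\setminus B)=0$. The numbers $t=\max\{0,|B|-|A|\}$ sum to at most $3\Lambda$ over all groups. We claim that

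$$w(B)\le w(A)+2t\,d(L)/k.\tag{2}$$

If $t=0$, enlarge $B$ to size $|A|$ and apply (1). Otherwise, add to $A$ the $t$ vertices of $L\setminus A$ with the smallest values of $d$. Since $|L\setminus A|\ge k/2$, these values sum to at most $2t\,d(L)/k$, and (1) again gives (2).

The sets $A$ are disjoint and the sets $B$ cover $O$. Summing (2) gives $w(O)\le w(L)+6\Lambda\,d(L)/k$. Thus $\gamma\le6\Lambda/k\le480(s+P)/\rho$. □

### 2.3. Step 3: construct instances

We use two constructions. The first places all edges at a few vertices.

**Lemma 8.** *For $1\le\tau\le\rho<k$, some subgraph of $K_{\tau,2k}$ carries a stable instance with gain $\tau/\rho-\tau/k$.*

**Proof.** Choose $\tau$ vertices of $O$ as *hubs*. Give them weight 0, and join each of them to every vertex of $L$ by an edge of weight $1/\rho$. The other vertices of $O$ are isolated and have weight 1. The vertices of $L$ have weight $1-\tau/\rho$.

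If $|A|=|B|=m\le\rho$ and $B$ contains $j$ hubs, then (1) reads $m-j\le m-mj/\rho$, which is true. Finally, $d(L)=k$ and $w(O)-w(L)=k\tau/\rho-\tau$. □

For $\tau=\rho$ this instance attains the bound of Theorem 1 exactly. Averaging it over all choices of the hubs gives the symmetric instance of [9], up to scaling.

For the second construction, give the edges of $H$ non-negative capacities $c$. Let $c(v)$ be the total capacity at a vertex $v$, and $\operatorname{cut}(F)$ the capacity of the edges with exactly one end in $F$. Unless stated otherwise, all capacities are 1.

**Lemma 9.** *Let $H$ be bipartite with $|L|=|O|=k$ and with $c(v)\le4$ for all $v$, and let $\sigma>0$. Suppose that $\operatorname{cut}(F)\ge\sigma|F|$ whenever $\delta(F)=0$ and $|F|\le2\rho$. Then $H$ carries a stable instance with gain at least $\sigma/4$.*

**Proof.** Give each edge twice its capacity as its weight. Put $w(u)=4-c(u)$ for $u\in L$, and $w(v)=4-c(v)+2\sigma$ for $v\in O$. For $|A|=|B|$ and $F=A\cup B$, we have
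$$w(B)-w(A)=\sigma|F|+c(A,O\setminus B)-c(L\setminus A,B).$$
Subtracting $w(A,O\setminus B)=2c(A,O\setminus B)$ leaves $\sigma|F|-\operatorname{cut}(F)$. This proves (1). Moreover, $w(O)-w(L)=2\sigma k$ and $4k\le d(L)\le8k$. □

The path on $2\rho+2$ vertices satisfies the hypothesis with $\sigma=1/(2\rho)$.

The square grid of side $2\rho+2$ satisfies it with $\sigma=\sqrt{2/\rho}$. Indeed, a set $F$ with $|F|\le2\rho$ fills no row or column. If it meets $a$ rows and $b$ columns, then $\operatorname{cut}(F)\ge a+b\ge2\sqrt{|F|}\ge\sigma|F|$.

### 2.4. Step 4: forests that are hard to balance

We take two kinds of trees, one with a surplus of vertices in $O$ and one with a surplus in $L$. A balanced set with a small cut must take nearly equal amounts from the two kinds. Each amount is a short signed sum of subtree sizes, an observation familiar from logarithmic bounds for bisecting trees [11]. We choose the trees so that two such sums cannot be both large and nearly equal.

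**Lemma 10.** *There is a constant $c_0\in(0,1]$ with the following property. For every integer $n\ge2$, there is a forest with all degrees in $\{1,2,3\}$ and with sides $|L|=|O|$ such that*
$$\operatorname{cut}(F)+|\delta(F)|\ \ge\ c_0\,\frac{\log n}{n}\,|F|\qquad\text{whenever }|F|\le n.$$

**Proof.** For bounded $n$, a path on $2n$ vertices works if $c_0$ is small enough. So let $n$ be large, and put
$$K=\lceil\log n\rceil,\qquad M=2^K,\qquad q=\lfloor K/100\rfloor.$$

*Choice of a second size.* Let $D$ be the set of sums of at most $2q$ terms from $\{\pm2^{-i}:0\le i\le K\}$, with repetition allowed. Counting multisets gives
$$|D|\le\binom{2K+2+2q}{2q}\le\Big(\frac{3eK}{2q}\Big)^{2q}\le(150e)^{K/50}\le2^{K/5}.$$
Call an integer $N$ *bad* if

$$|M\mu-N\nu|\le5q\qquad\text{for some }\mu,\nu\in D\text{ with }\nu\ge\frac1{32K}.\tag{3}$$

Each pair $(\mu,\nu)$ confines $N$ to an interval of length at most $320qK$, which contains at most $4K^2$ integers. There are therefore at most $4K^2\,2^{2K/5}<M$ bad integers. Fix an integer $N\in[M,2M)$ that is not bad. Note that $N<4n$.

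*The forest.* Let $R_m$ be the binary tree with $m$ nodes in which the root has subtrees $R_{\lfloor(m-1)/2\rfloor}$ and $R_{\lceil(m-1)/2\rceil}$, where $R_0$ is empty. Both sizes lie in $[m/2-1,m/2]$. By induction, the subtree rooted at a node of depth $i$ has size in

$$(\,m2^{-i}-2,\ m2^{-i}\,].\tag{4}$$

In particular, $R_M$ and $R_N$ have depth at most $K$.

Form $T_m$ from $R_m$ by subdividing every edge once and then attaching leaves until every original node has degree 3. We keep the name *nodes* for the original vertices and call the new ones *ports*. The tree $T_m$ has $3m$ edges, and hence $2m+1$ ports.

Our forest consists of

- $N+1$ copies of $T_M$, with nodes in $L$ and ports in $O$;
- $M+1$ copies of $T_N$, with nodes in $O$ and ports in $L$.

The two kinds contribute imbalances $(N+1)(M+1)$ and $-(M+1)(N+1)$, so $|L|=|O|$.

*The two amounts are nearly equal.* Let $0<|F|\le n$, and put $z=\operatorname{cut}(F)+|\delta(F)|$. Every tree has more than $n$ vertices, so every component induced by $F$ has an edge leaving $F$. In particular, $z\ge1$.

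Let $F_1$ be the part of $F$ in the trees of the first kind. Suppose that it has $x$ nodes, $x'$ ports and $\kappa$ components, and that $\kappa'$ edges leave $F_1$ at its nodes. Counting the edges at these nodes gives
$$3x=(x+x'-\kappa)+\kappa'.$$
Both $\kappa$ and $\kappa'$ lie between 0 and $\operatorname{cut}(F_1)$, so $|x'-2x|\le\operatorname{cut}(F_1)$. Similarly, if $F\setminus F_1$ has $y$ nodes and $y'$ ports, then $|y'-2y|\le\operatorname{cut}(F\setminus F_1)$. Since $\delta(F)=(x'-x)-(y'-y)$, we obtain

$$|x-y|\le z\qquad\text{and}\qquad|F|\le3x+3y+z\le6y+4z.\tag{5}$$

*The two amounts are short signed sums.* Let $Y$ be the set of nodes of $F$ in one tree, viewed as a subset of $R_M$ or $R_N$. Let $S_v$ be the subtree rooted at $v$. Telescoping along paths from the root gives
$$|Y|=\sum_v\big(\mathbf 1_Y(v)-\mathbf 1_Y(\operatorname{parent}(v))\big)\,|S_v|,$$
where the parent term is 0 for the root.

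If a non-root node has a non-zero coefficient, then the subdivided edge to its parent contains an edge of the cut. If a root has a non-zero coefficient, then its tree meets $F$ and also contains an edge of the cut. Over all trees, there are thus at most $2z$ non-zero terms.

Now suppose that $z\le q$ and $|F|\ge n/K$. By (4), there are $\mu,\nu\in D$ with
$$|x-M\mu|+|y-N\nu|\le4z.$$
Together with (5), this gives $|M\mu-N\nu|\le5q$ and, for large $n$,
$$N\nu\ge y-4z\ge\frac{|F|}6-5q\ge\frac n{8K}.$$
Since $N<4n$, we get $\nu\ge1/(32K)$. So (3) holds, contrary to the choice of $N$.

Hence $|F|\ge n/K$ implies $z\ge q+1>K/100\ge K|F|/(100n)$. If $|F|<n/K$, then $z\ge1\ge K|F|/n$. This proves the lemma. □

### 2.5. Step 5: find the hubs

We next show that the structure in Lemma 8 is needed for a gain close to 1.

**Lemma 11.** *If $K_{\rho,n}$ is not a minor of $\mathcal G$ for some $n$, then $\gamma_\rho(\mathcal G)<1$.*

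**Proof.** By (G2), there is an integer $C\ge1$ such that every $m$-vertex minor of $\mathcal G$ has at most $Cm$ edges. Suppose that a sequence of stable instances on minors of $\mathcal G$ has gain tending to 1. Since $\gamma\le\max\{0,1-\rho/k\}$, we have $k\to\infty$.

Scale each instance so that $\max_{v\in O}w(v)=1$. Applying (1) to single vertices gives $d(u)\ge1$ for all $u\in L$. Put $a(u)=d(u)-1\ge0$ for $u\in L$, and $b(v)=1-w(v)\in[0,1]$ for $v\in O$. Condition (1) becomes

$$w(A,B)\le a(A)+b(B)\qquad\text{for }|A|=|B|\le\rho.\tag{6}$$

The gain is $(k-b(O)-w(L))/(k+a(L))$. Therefore $a(L)$, $b(O)$ and $w(L)$ are all $o(k)$.

Put $\Delta=4C$ and $\xi=1/(\rho(2\Delta+2))$. Call $u\in L$ *light* if it has degree at most $\Delta$ and $a(u),w(u)\le\xi$. Call $v\in O$ a *hub* if $b(v)>\xi$. As $H$ has at most $2Ck$ edges, at least $k/2-o(k)$ vertices are light. The set $Y$ of hubs has size $o(k)$.

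By (6), an edge between a light vertex and a non-hub has weight at most $2\xi$. Furthermore, each hub has at most $\rho-1$ light neighbours along edges of weight greater than $1/\rho+2\xi$. Otherwise, let $A$ consist of $\rho$ such neighbours, and let $B$ consist of the hub and $\rho-1$ non-hubs. Then $w(A,B)>1+2\rho\xi\ge a(A)+b(B)$, contrary to (6).

Discard these exceptional neighbours for every hub. A set $X$ of at least $k/2-o(k)$ light vertices remains. Each $u\in X$ is adjacent to at least $\rho$ hubs, because otherwise
$$1\le d(u)\le\xi+\frac{\rho-1}\rho+2\Delta\xi<1.$$
Fix a set $Y_u$ of $\rho$ hubs adjacent to $u$.

We finish with a known counting argument, as in [16, Lemma 2.2]. Start with the edgeless graph $Q$ on $Y$, and go through the vertices $u\in X$. If $Y_u$ contains two vertices that are non-adjacent in $Q$, join one such pair and mark $u$. The final graph $Q$ is a minor of $H$, so at most $C|Y|$ vertices are marked.

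For every unmarked $u$, the set $Y_u$ is a clique of $Q$. Every non-empty subgraph of $Q$ has a vertex of degree at most $2C$, so $Q$ has at most $4^C|Y|$ non-empty cliques. Each clique equals $Y_u$ for fewer than $n$ vertices $u$, since $H$ contains no $K_{\rho,n}$. Hence $|X|\le(C+4^Cn)|Y|=o(k)$, a contradiction. □

### 2.6. Step 6: proofs of the theorems

By Lemma 5, it suffices to estimate $\gamma_\rho$.

**Proof of Theorem 4.** If every $K_{\rho,n}$ is a minor of $\mathcal G$, then Lemma 8 with $\tau=\rho$ and $k\to\infty$ gives $\gamma_\rho(\mathcal G)=1$. The converse is Lemma 11. □

**Proof of Theorems 2 and 3.** Theorem 2(a) follows from Theorem 4.

*Upper bounds.* We apply Lemma 7. The pathwidth of a graph is at most the size of a separator plus the larger pathwidth of the two parts. To see this, concatenate path decompositions of the parts and add the separator to every bag.

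- If $\mathcal G$ excludes a minor, then (G1) gives $s=O(\sqrt\rho)$. The recursion gives a geometric series, so $P=O(\sqrt\rho)$.
- If the treewidth is at most $\tau\le\rho/2$, take $s=\tau+1$. After $O(\log(\rho/\tau))$ levels of the recursion, the parts have at most $\tau$ vertices. Thus $P=O(\tau\log(\rho/\tau))$.
- If the pathwidth is at most $\tau$, take $s=\tau+1$ and $P=\tau$.

This proves all upper bounds. In Theorem 2(c), the finitely many values $\rho<2\tau$ are absorbed by the constant.

*Lower bounds in Theorem 2.* In case (b), all grids are minors by (G4), and the grid from Step 3 has gain $\Omega(1/\sqrt\rho)$.

In case (c), all forests are minors by (G4). Lemma 10 with $n=2\rho$, followed by Lemma 9, gives gain at least $c_0\log(2\rho)/(8\rho)$.

In case (d), note that a large connected graph has a long path or a vertex of large degree. So $\mathcal G$ has all paths or all stars as minors. The path from Step 3, or Lemma 8 with $\tau=1$ and $k=2\rho$, gives gain $\Omega(1/\rho)$.

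*Lower bounds in Theorem 3.* The graph $K_{\tau,2k}$ has pathwidth at most $\tau$, so Lemma 8 settles the first claim.

For the second, put $t=\lceil\tau/2\rceil$, $n=\lceil4\rho/t\rceil$ and $\sigma=c_0(\log n)/n\le1$. Take the forest from Lemma 10. Replace each vertex by $t$ copies, and each edge by a $K_{t,t}$ with capacities $1/t$. The capacity at each vertex is at most 3. The treewidth is at most $2t-1\le\tau$, and this remains true if the components are joined by bridges. So the graph is a minor of our class.

Let $F$ be a vertex set in this graph with $\delta(F)=0$ and $|F|\le2\rho$. Let $x_v$ be the fraction of the copies of $v$ that lie in $F$. Then $\operatorname{cut}(F)=tZ$, where
$$Z=\sum_{uv}\big(x_u(1-x_v)+x_v(1-x_u)\big)$$
and the sum runs over the edges of the forest. The set $F'=\{v:x_v>1/2\}$ has size at most $2|F|/t\le n$.

An edge leaving $F'$ contributes at least $1/2$ to $Z$, so $\operatorname{cut}(F')\le2Z$. Every edge at $v$ contributes at least $\min\{x_v,1-x_v\}$, and no vertex is isolated. Hence $E=\sum_v\min\{x_v,1-x_v\}$ is at most $2Z$. We also have $|\delta(F')|\le E$ and $|F|/t\le|F'|+E$. Lemma 10 now gives
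$$\sigma|F|/t\le\operatorname{cut}(F')+|\delta(F')|+E\le6Z.$$
Thus $\operatorname{cut}(F)\ge\sigma|F|/6$. By Lemma 9, the gain is at least $\sigma/24=\Omega\big((\tau/\rho)\log(\rho/\tau)\big)$. □

The same arguments cover the Euclidean setting drawn in the figures of [9].

**Corollary 12.** *Consider instances in which the bases are given discs of equal radius in the plane. The worst relative optimality gap of a $\rho$-Swap local maximum is $1/2$ for $\rho\le2$, is less than $1/2$ for $\rho\ge3$, and has order $\Theta(1/\sqrt\rho)$.*

**Proof.** By slightly enlarging the radius and perturbing the centres, we may assume general position without changing the coverage. In the Delaunay triangulation of the centres of $L\cup O$, the centres inside any disc induce a connected subgraph (see [14]). A point covered by both $L$ and $O$ is therefore covered by both ends of a Delaunay edge from $L$ to $O$. The first half of the proof of Lemma 5 now gives a stable instance on a planar graph. The upper bounds follow from Lemmas 7 and 11, since $K_{3,3}$ is not planar.

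The grid instance is realised by discs of radius $0.6$ centred at integer points, with demand at the centres and at the midpoints of the grid edges.

The instance of Lemma 8 with $\tau=\rho=2$ is realised by discs of radius 1, omitting points of weight zero. Place the bases of $L$ at distinct points $(x,0)$ with $0\le x\le1$, and the demands of their edges at $(x,\pm1)$. Place the two hubs at $(1/2,\pm3/2)$, and the remaining bases far from all others. For $\rho=1$, keep only the upper hub and the upper demand points. □

## Appendix. Proof of Lemma 6

We prove the following by induction on the number of vertices. Every subgraph with $xr$ vertices, where $x\ge1/3$, has a division with piece sizes in $[r/3,r]$ and overlap at most $10s(x-\sqrt x/2)$.

For $x\le1$, a single piece suffices, since the bound is positive. For $x>1$, take a separator of size at most $s\sqrt x\le r\sqrt x/12$ and add it to both parts. Let the resulting sets have sizes $x_1r$ and $x_2r$. Then
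$$x/3\le x_i\le3x/4\qquad\text{and}\qquad x\le x_1+x_2\le x+\sqrt x/12.$$
By concavity,
$$\sqrt{x_1}+\sqrt{x_2}\ge\big(\sqrt{1/3}+\sqrt{2/3}\big)\sqrt x\ge1.38\sqrt x.$$
Divide the two induced subgraphs by induction. The combined division has overlap at most
$$s\sqrt x+10s\big(x+\sqrt x/12-0.69\sqrt x\big)\le10s\big(x-\sqrt x/2\big).$$

For $x=n/r$, the overlap is at most $10sn/r\le n$. The sizes of the pieces thus sum to at most $2n$. Each is at least $r/3$, so there are at most $6n/r$ pieces. □
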